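# Every program built on retrieval is vulnerable in high intrinsic dimensionality neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary program that takes a decision after reading the items retrieved around a query. An attacker moves the query to obtain an outcome of his choice. If this outcome has probability $p$ without attack, and the local intrinsic dimensionality is $\ell$, then a relative perturbation $1-(pu/4)^{1/\ell}$ obtains it with probability at least $1-u$. For large $\ell$ this is about $\log(1/p)/\ell$, whatever the program and however many items it reads. The bound is optimal up to the constant multiplying $p$. It follows from an isoperimetric inequality for local functions of a random dataset. It holds at finite size on manifolds, and asymptotically as soon as the distances are regularly varying. On the sphere, we also give a black-box attack with polynomially many calls to the program.

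## 1 Introduction

The search for Nearest Neighbors (NN) is seldom the last stage of a system. A classifier takes a vote among the neighbors, an outlier detector examines their distances, and a language model reads the documents attached to them. An attacker cares about the final decision.

The theory linking vulnerability to the Local Intrinsic Dimensionality (LID) stops before this decision. Amsaleg et al. [2021] and Furon [2020] show that bringing the $k_x$-th neighbor to rank $k_t$ costs a relative perturbation of about
$$1-(k_t/k_x)^{1/\ell}\approx \log(k_x/k_t)/\ell, \tag{1}$$
where $\ell$ is the LID. Changing one rank may have no effect on the decision. The designer can retrieve more neighbors, weight them smoothly, aggregate them robustly, or reject suspicious queries. Does any such design escape the $1/\ell$ law?

We prove that none does, unless the outcome sought by the attacker is already exponentially unlikely in $\ell$. Formula (1) bounds the cost of attacking every program, with the ratio $k_t/k_x$ replaced by the probability of the outcome. The program may be discontinuous and may depend on the query in any way. The perturbed query stays on the support of the genuine queries.

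Section 4.1 proves the underlying inequality. In its simplest case, $F$ is the c.d.f. of the distances and the program reads the items within distance $r$. Then
$$\mathbb P(\text{outcome occurs})\times\mathbb P(\text{no perturbation of size }\delta\text{ obtains it})\le \frac{4F(r)}{F(r+\delta)} .$$
Section 4.2 derives the asymptotic law from regular variation alone, including for $k$-NN programs with any $k=o(n)$. Section 4.3 shows that this law is optimal. Section 5 gives the black-box attack.

## 2 Related Work

### 2.1 Experimental Evidence

Several defenses post-process the neighbors of a query, using their labels [Papernot and McDaniel, 2018] or their distances [Ma et al., 2018]. They were later attacked one at a time [Athalye et al., 2018, Sitawarin and Wagner, 2019]. Ben-Tov et al. [2026] compare forty text retrievers under corpus poisoning. They find that robustness decreases with the intrinsic dimension and is uncorrelated with the ambient one.

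### 2.2 Theoretical Evidence

The closest work is that of Furon [2020]. He proves that the cost approximated by (1) converges in law to $1-B^{1/\ell}$ with $B\sim Beta(k_t,k_x-k_t)$. This concerns the rank of one item, as does the bound of Ben-Tov et al. [2026]. Wang et al. [2018] and Bhattacharjee and Chaudhuri [2020] study whether $k$-NN and other local averaging rules keep a positive robustness radius as $n\to\infty$.

The known bounds for arbitrary decision rules rest on concentration of measure [Gilmer et al., 2018, Mahloujifar et al., 2019]. On the unit sphere $\mathbb S^\ell$ they give a perturbation of order $\sqrt{\log(1/p)/\ell}$, which is tight for halfspaces. For retrieval within a radius $r$ bounded away from $\pi/2$, fixed $p$ and large $\ell$, we obtain the order $r\log(1/p)/\ell$. The exponent of the dimension doubles, and the retrieval radius replaces the diameter of the space.

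Our proof borrows the idea of bounding distances between sets through the finite speed of waves [Cheeger et al., 1982, Friedman and Tillich, 2000]. It is also related to the uncertainty principle for compactly supported covariances [Ehm et al., 2004]. The new ingredient is a wave operator that amplifies constants while contracting every function supported in a retrieval ball.

## 3 Problem Statement

An item $z=(x,c)$ consists of a feature vector $x$ and a content $c$, such as a label or a document. A *program* is a measurable map $\Psi(q,\mathcal D)$ of a query $q$ and a finite dataset $\mathcal D$. Balls $B(q,s)$ are closed.

The program has *range* $r$ if $\Psi(q,\mathcal D)$ depends only on $q$ and on the items located in $B(q,r)$. It is a *$k$-NN program* if it depends only on $q$ and on the $k$ nearest items. Ties are broken by random tags stored in the contents.

### 3.1 The Relative Amount of Perturbation

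The dataset is random, and the genuine query $Q\sim\mu$ is independent of it. The attacker fixes a set of outputs, called the outcome. Let $A$ be the random set of queries that produce the outcome, and define
$$p(q):=\mathbb P(q\in A),\qquad \rho(q):=\inf\{s:\ \mu(A\cap B(q,s))>0\}.$$
Thus $\rho(q)$ is the perturbation needed at $q$. The definition ignores $\mu$-null sets, so the attacker gains nothing by leaving the support of $\mu$. The relative amount of perturbation is
$$\Delta:=1-\frac{r}{r+\rho(Q)} . \tag{2}$$
When the goal is to bring an item from distance $x$ to distance $r$, this is the ratio $1-r/x$ of Furon [2020]. For a $k$-NN program, $r$ is replaced in (2) by the distance $d_k(Q)$ to the $k$-th neighbor.

### 3.2 Statistical Model

We use one assumption at finite size and another in the limit.

**Assumption 3.1 (finite size).** The number of items is Poisson with mean $n$, and the items are i.i.d. with an arbitrary law. The feature space $M$ is a compact connected Riemannian manifold without boundary, and $\mu$ has a smooth positive density. The radius $R=r+\delta$ is smaller than the injectivity radius.

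In polar coordinates around $x\in M$, write $d\mu=J_x(s,\theta)\,ds\,d\theta$. A *gauge* is a smooth log-concave function $F$ on $(0,R]$, with $F>0$ and $F'>0$, such that
$$s\mapsto J_x(s,\theta)/F'(s)\ \text{ is nondecreasing, for all }x,\theta. \tag{3}$$
In words, mass grows along every ray at least as fast as $F$.

For the uniform law on a sphere or a flat torus of dimension $\ell$, the c.d.f. of the distances is a gauge. Its derivative is proportional to $\sin^{\ell-1}s$ or to $s^{\ell-1}$, respectively. More generally, suppose the sectional curvature is at most 1, the log-density is $\beta$-Lipschitz, and $R<\pi$. The Hessian comparison theorem then shows that $F(s)=\int_0^se^{-\beta t}\sin^{\ell-1}t\,dt$ is a gauge.

**Assumption 3.2 (infinite size).** The measure $\mu$ is a Borel probability on $\mathbb R^d$. The dataset has $n$ i.i.d. items whose feature vectors follow $\mu$. For $\mu$-almost every $q$, the c.d.f. $F_q(s):=\mu(B(q,s))$ satisfies
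$$\lim_{s\to0^+}F_q(\lambda s)/F_q(s)=\lambda^{\ell(q)}\quad\text{for all }\lambda>0,$$
for some $\ell(q)\in(0,\infty)$.

This is the LID model of Amsaleg et al. [2021] and Furon [2020], imposed at almost every query. It assumes neither a manifold nor a density.

## 4 Statistics of the Relative Perturbation

### 4.1 Finite dataset size $n$

Given a gauge $F$, set
$$N:=\cosh\Big(\frac12\log\frac{F(r+\delta)}{F(r)}\Big),\qquad\text{so that}\qquad N^2\ge \frac{F(r+\delta)}{4F(r)} .$$
Our first main result is the following isoperimetric inequality.

**Proposition 4.1.** *Under Assumption 3.1, consider a program of range $r$ with $p(q)\ge\alpha>0$ for all $q$. Then*
$$\mathbb P(\rho(Q)>\delta)\le\frac{1-\alpha}{1-\alpha+\alpha N^2}\le\frac{4F(r)}{\alpha F(r+\delta)} . \tag{4}$$

For constant $p$, the first bound says that a perturbation $\delta$ multiplies the odds of the outcome by at least $N^2$. The number of items read does not appear.

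The proof uses two lemmas. Norms and inner products are those of $L^2(\mu)$, and $\mathbb Ef$ denotes the average over the dataset. The first lemma reduces random local functions to deterministic functions with small support.

**Lemma 4.2.** *Let $\mathcal D$ be a Poisson dataset, and attach to each item $z$ a measurable set of queries $C(z)$. Let $f(q,\mathcal D)$ be bounded and measurable, and depend only on $q$ and on the items $z$ with $q\in C(z)$. Let $V$ be a bounded operator from $L^2(\mu)$ to a separable Hilbert space. Suppose that $\|V\varphi\|^2\le c\|\varphi\|^2$ whenever $\varphi$ vanishes outside some $C(z)$. Then*
$$\mathbb E\|V(f-\mathbb Ef)\|^2\le c\,\mathbb E\|f-\mathbb Ef\|^2 .$$

*Proof.* Let $\nu$ be the intensity measure of $\mathcal D$, and let $D_zG(\mathcal D):=G(\mathcal D+z)-G(\mathcal D)$. Every square-integrable $G$ satisfies [Last and Penrose, 2011, Th. 1.1]
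$$\operatorname{Var}G=\sum_{m\ge1}\frac1{m!}\int(\mathbb E D_{z_1}\cdots D_{z_m}G)^2\,d\nu^m .$$
Put $\varphi_{z_1\dots z_m}:=\mathbb ED_{z_1}\cdots D_{z_m}f\in L^2(\mu)$. Summing the identity over the coordinates of $Vf$ in an orthonormal basis gives
$$\mathbb E\|V(f-\mathbb Ef)\|^2=\sum_{m\ge1}\frac1{m!}\int\|V\varphi_{z_1\dots z_m}\|^2\,d\nu^m .$$
The same formula holds without $V$. Since $\varphi_{z_1\dots z_m}$ vanishes outside $C(z_1)$, the two series compare term by term. ∎

The second lemma is the core of the argument. Appendix A proves it.

**Lemma 4.3.** *For each gauge $F$ there is a bounded self-adjoint operator $W$ on $L^2(\mu)$ such that:*

1. *$W1=N$.*
2. *$\|W\varphi\|\le\|\varphi\|$ if $\varphi$ vanishes outside a ball of radius $r$.*
3. *If $\varphi=0$ a.e. on $B(q,\delta+\varepsilon)$, with $0<\varepsilon\le r$, then $W\varphi=0$ a.e. on $B(q,\varepsilon)$.*
4. *If $F(s)=e^{\kappa s}$, then $W\ge-\mathrm{Id}$.*

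*Proof of Proposition 4.1.* Let $f=1_A/p$. Then $\mathbb Ef=1$ and $\mathbb E\|f-1\|^2\le(1-\alpha)/\alpha$.

Consider the random variable $S=(Wf)(Q)$. Its mean is $N$ by property 1. Its variance is at most $(1-\alpha)/\alpha$ by property 2 and Lemma 4.2. It vanishes almost surely on $\{\rho(Q)>\delta\}$ by property 3. The Cauchy–Schwarz inequality gives
$$\mathbb P(\rho(Q)\le\delta)\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge\frac{N^2}{N^2+(1-\alpha)/\alpha}. \qquad ∎$$

An outcome may be plausible for some queries and impossible for others. The next result needs no global lower bound on $p$.

**Proposition 4.4.** *Under Assumption 3.1, suppose that $\partial_s\log J_x\ge\kappa>0$ on $(0,R]$ for all $x,\theta$. For every program of range $r$ and every $\alpha\in(0,1]$,*
$$\mathbb P\big(\rho(Q)>\delta,\ p(Q)\ge\alpha\big)\le 6\,\alpha^{-1/2}e^{-\kappa\delta/2}.$$

One can take $\kappa=(\ell-1)/R$ on a flat torus, and $\kappa=(\ell-1)\cot R$ on $\mathbb S^\ell$ when $R<\pi/2$.

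*Proof.* Use the gauge $e^{\kappa s}$, for which $N=\cosh(\kappa\delta/2)$. Let $b(q)=\mathbb P(\rho(q)>\delta)$ and $D=\{p\ge\alpha,\ b\ge\beta\}$, where $\beta\in(0,1)$. The functions
$$f=1_{D\cap A}/p\qquad\text{and}\qquad g=1_{D\cap\{\rho>\delta\}}/b$$
both have mean $1_D$, and $\langle Wf,g\rangle=0$ by property 3. Taking expectations, and using Lemma 4.2,
$$\langle W1_D,1_D\rangle=-\mathbb E\langle W(f-1_D),g-1_D\rangle\le\mu(D)/\sqrt{\alpha\beta}.$$
By properties 1 and 4, the left side is at least $N\mu(D)^2-\mu(D)$. Hence $\mu(D)\le(1+(\alpha\beta)^{-1/2})/N$. Integrating over $\beta\in(0,1)$ bounds the probability by $(1+2\alpha^{-1/2})/N$. ∎

### 4.2 Infinite dataset size $n\to+\infty$

Let $\xi_n>0$ tend to 0, and put $r_n(q):=\min\{s:F_q(s)\ge\xi_n\}$. Consider any sequence of programs, the $n$-th having range $r_n(q)$ at the query $q$. It reads about $n\xi_n$ items. Let $\Delta_n$ be given by (2) with $r=r_n(Q)$, and set
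$$p(q):=\liminf_{n\to\infty} p_n(q).$$
Appendix B proves our second main result.

**Proposition 4.5.** *Under Assumption 3.2, for every $u\in(0,1)$,*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\Delta_n>1-\big(u\,p(Q)/4\big)^{1/\ell(Q)}\Big)\le u. \tag{5}$$

In the limit, $\Delta_n$ therefore obeys the tail bound of $1-(pU/4)^{1/\ell}$, with $U$ uniform on $(0,1)$. This is the counterpart, for all programs, of the law $1-B^{1/\ell}$ found by Furon [2020] for one rank. Appendix C deduces the version for a fixed number of neighbors.

**Corollary 4.6.** *Under Assumption 3.2, consider any sequence of $k_n$-NN programs with $k_n/n\to0$. For $\alpha,\varepsilon\in(0,1)$, put*
$$K_n:=\frac{64\,(k_n+4\log(2/\alpha))}{\varepsilon^2\alpha}.$$
*Then*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\Delta_n>1-(k_n/K_n)^{1/\ell(Q)},\ p(Q)\ge\alpha\Big)\le\varepsilon .$$

Compare with (1). When $k\ge\log(1/\alpha)$, forcing an outcome of probability $\alpha$ costs no more than bringing a single neighbor from rank $O(k/\alpha)$ to rank $k$.

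### 4.3 Statistics of the Most Robust Program

Suppose that $p$ and $\ell$ are constant. Since $0\le\Delta_n\le1$, integrating (5) gives
$$\limsup_{n\to\infty}\mathbb E[\Delta_n]\le1-\frac{\ell}{\ell+1}\Big(\frac p4\Big)^{1/\ell}\le\frac{\log(1/p)+1+\log4}{\ell}.$$
The leading term cannot be improved.

**Proposition 4.7.** *Let the queries and the Poisson dataset be uniform on a flat torus of dimension $\ell$, with distance c.d.f. $F$. Let $0<p\le1/2$ and $nF(r)\ge1$, and let $r(4/p)^{1/\ell}$ be smaller than the injectivity radius. Consider all content laws and all programs of range $r$ with $p(\cdot)\equiv p$. The supremum of the median of $\Delta$ lies between*
$$1-(2p)^{1/\ell}\qquad\text{and}\qquad1-(p/4)^{1/\ell}.$$

*Proof.* If $F(r+\delta)/F(r)=4/p$, then $pN^2\ge1$ and the first bound in (4) is below $1/2$. This gives the upper bound.

For the lower bound, flag each item independently with probability $-\log(1-p)/(nF(r))$. Let the outcome be that a flagged item is retrieved. It has probability $p$. Up to a null event, $\rho(Q)>\delta$ means that $B(Q,r+\delta)$ contains no flagged item. Therefore
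$$\mathbb P(\Delta>1-x^{1/\ell})=(1-p)^{1/x}\qquad\text{for }p/4\le x\le1.$$
At $x=2p$ this is at least $1/2$. ∎

The best achievable median is thus $(\log(1/p)+O(1))/\ell$ as $\ell\to\infty$. A program that merely reports the presence of one flagged item attains it.

## 5 A Black-Box Attack

We now let the attacker learn only whether the queries he submits produce the outcome. We work with cosine similarity: $\mu$ is uniform on $\mathbb S^{d-1}$, with $d\ge3$, and the dataset is Poisson.

The retrieval regions need not be balls. We say that the program has *exposure* $\xi$ if it reads an item $z$ only for queries in a set $C(z)$, determined by $z$, with $\mu(C(z))\le\xi$. This covers range search, hash tables, and inverted files with fixed cells. Appendix D proves the following.

**Proposition 5.1.** *Let $\alpha,\varepsilon\in(0,1)$ and $\Lambda:=\log(4/(\alpha\varepsilon^3))$, and suppose that $2\Lambda\le\log(1/\xi)$. There is a randomized attack, depending only on $(d,\xi,\alpha,\varepsilon)$, with the following properties against every program of exposure $\xi$.*

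1. *There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c,\ p(Q)\ge\alpha)\le2\varepsilon$, on which the attack almost surely returns a query $Q^*\in A$. Given $\mathcal G$, it makes $O(d^3/(\alpha\varepsilon))$ calls in expectation. Moreover,*
$$\mathbb E\big[\|Q^*-Q\|\,1_{\mathcal G}\big]\le\frac{7\Lambda}{\sqrt{(d-2)\log(1/\xi)}} .$$
2. *If $p(\cdot)\equiv\alpha$, the law of $(\mathcal D,Q^*)$ is within total variation $\varepsilon$ of the law of $(\mathcal D,Q)$ given $Q\in A$.*

The number of calls does not depend on $n$. For a fixed range $r<\pi/2$, the quantity $\log(1/\xi)$ is of order $d$, so the perturbation is $O(\Lambda/d)$, as in Section 4.

Part 2 concerns any detector that sees the final query, even if it knows the whole dataset. Its advantage in telling the forged query from a genuine query with the same outcome is at most $\varepsilon$.

## 6 Discussion

To withstand a relative perturbation $\Delta_0$ with probability $1/2$, a program must by (5) satisfy $p\le8(1-\Delta_0)^\ell$. Retrieving more items can raise this limit on robustness only by lowering $p$. This agrees with the positive results of Wang et al. [2018] and Bhattacharjee and Chaudhuri [2020], where the probability of error vanishes.

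The results cover any model trained independently of the dataset. They also cover randomized programs, after conditioning on the seed. They do not cover a stage fitted to the whole dataset, since such a stage is not local.

Assumption 3.2 mentions only distances, but the Euclidean structure is needed. Equip a circle with the metric $|x-y|^{1/\ell}$, so that $F(s)\propto s^\ell$. The program of Proposition 4.7 then has $\mathbb P(\rho>r)=(1-p)^2$ for every $\ell$. Appendix B excludes such behavior in $\mathbb R^d$ through a theorem of Preiss.

Finally, perturbations are measured in the feature space. We do not address how to produce an image or a text with prescribed features.

## 7 Conclusion

The $1/\ell$ law known for neighbor ranks holds for every decision computed from the retrieved items. An outcome of probability $p$ can be forced with a relative perturbation of about $1-p^{1/\ell}$, and a simple program shows that this much is sometimes necessary. The bound depends neither on the ambient dimension nor on the number of items read.

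## A Proof of Lemma 4.3

### A.1 The operator

Let $h=F/F'$. It is nondecreasing because $F$ is log-concave. Since $hJ_x=F\cdot(J_x/F')$, condition (3) gives
$$\partial_s(hJ_x)\ge J_x. \tag{6}$$

We measure time by the logarithm of the gauge. Put $T=\log(F(R)/F(r))$. For $\tau\in[0,T]$, define $s(\tau)$ by $F(s(\tau))=e^\tau F(r)$. Then $s(0)=r$ and $s(T)=R$. The speed $a(\tau):=s'(\tau)=h(s(\tau))$ is nondecreasing.

Let $L$ be the weighted Laplacian, characterized by $\langle Lv,w\rangle=-\int\nabla v\cdot\nabla w\,d\mu$. It has an orthonormal basis of smooth eigenfunctions. For a finite combination $g$ of them, solve
$$v_{\tau\tau}=a(\tau)^2Lv+\tfrac14v,\qquad v(T)=0,\qquad v_\tau(T)=g, \tag{7}$$
and set $Wg:=v_\tau(0)$.

Equation (7) is a linear ordinary differential equation on each eigenspace. Hence $v$ is smooth, and $W$ is diagonal with real entries.

For $g=1$ the solution is $v=2\sinh((\tau-T)/2)$. Thus $W1=\cosh(T/2)$, which is property 1.

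If $F(s)=e^{\kappa s}$, then $a=1/\kappa$. The entry of $W$ for the eigenvalue $-\lambda$ of $L$ is $\cosh\big(T\sqrt{1/4-\lambda/\kappa^2}\big)$. This is at least $-1$, whether the root is real or imaginary, which is property 4.

### A.2 A monotone energy

Fix $x\in M$ and write $B_\tau=B(x,s(\tau))$. Let $v_s$ denote the radial derivative. For a function $w$, write
$$\oint w:=\int w(s(\tau),\theta)\,J_x(s(\tau),\theta)\,d\theta.$$
Define
$$\mathcal E(\tau):=\int_{B_\tau}\Big(v_\tau^2+a^2|\nabla v|^2-\tfrac14v^2\Big)d\mu+\frac a2\oint v^2 .$$

*The energy dominates the velocity.* Integration by parts along rays and (6) give
$$\int_{B_\tau}h\,v\,v_s\,d\mu\le\frac a2\oint v^2-\frac12\int_{B_\tau}v^2\,d\mu,$$
because the boundary term at the center is nonpositive. Since $h\le a$ on $B_\tau$,
$$0\le\int_{B_\tau}\big(hv_s+\tfrac12v\big)^2d\mu\le\int_{B_\tau}\big(a^2|\nabla v|^2-\tfrac14v^2\big)d\mu+\frac a2\oint v^2 .$$
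Therefore $\mathcal E(\tau)\ge\int_{B_\tau}v_\tau^2\,d\mu$.

*The energy is nondecreasing.* Its derivative has three contributions.

- Differentiating the integrand gives, by Green's formula and (7),
$$2aa'\int_{B_\tau}|\nabla v|^2d\mu+2a^2\oint v_\tau v_s .$$
- The motion of the ball gives
$$a\oint\big(v_\tau^2+a^2|\nabla v|^2-\tfrac14v^2\big).$$
- The last term of $\mathcal E$ equals $\frac12\int hJ_xv^2\,d\theta$ at radius $s(\tau)$. By (6), its derivative is at least
$$a\oint\big(\tfrac12v^2+v(v_\tau+av_s)\big).$$

We have $a'\ge0$ and $|\nabla v|^2\ge v_s^2$. Adding the three contributions yields
$$\mathcal E'(\tau)\ge a\oint\big(v_\tau+av_s+\tfrac12v\big)^2\ge0 .$$

Since $v(T)=0$, these two facts give
$$\int_{B(x,r)}(Wg)^2\,d\mu\le\mathcal E(0)\le\mathcal E(T)=\int_{B(x,R)}g^2\,d\mu . \tag{8}$$
Finitely many balls of radius $r$ cover $M$. So $W$ extends to a bounded self-adjoint operator, and (8) holds for all $g\in L^2(\mu)$.

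If $\varphi$ vanishes outside $B(x,r)$, then (8) gives $|\langle W\varphi,g\rangle|=|\langle\varphi,Wg\rangle|\le\|\varphi\|\,\|g\|$ for all $g$. This is property 2.

### A.3 Finite speed

For $0<\varepsilon\le r$, let $\mathcal E_0(\tau)$ be the integral of $v_\tau^2+a^2|\nabla v|^2+v^2$ over $B(q,\varepsilon+s(\tau)-r)$. This ball also grows at speed $a$.

The boundary terms of $\mathcal E_0'$ are at least the integral of $a(v_\tau+av_s)^2$ over its boundary, so they are nonnegative. The interior terms are at least $\frac52\int vv_\tau\,d\mu\ge-\frac54\mathcal E_0$. Hence $\mathcal E_0(0)\le e^{5T/4}\mathcal E_0(T)$, and
$$\int_{B(q,\varepsilon)}(Wg)^2\,d\mu\le e^{5T/4}\int_{B(q,\varepsilon+\delta)}g^2\,d\mu .$$
This extends to $L^2(\mu)$ by density and gives property 3. ∎

## B Proof of Proposition 4.5

Put $\delta(q)=(4/(up(q)))^{1/\ell(q)}-1$ and $b_n(q)=\mathbb P(\rho_n(q)>\delta(q)r_n(q))$, with $b_n(q)=0$ if $p(q)=0$. We must show that $\limsup_n\int b_n\,d\mu\le u$.

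### B.1 Regular variation forces flat neighborhoods

A tangent measure of $\mu$ at $q$ is a nonzero weak limit of multiples of $\mu(q+s_j\,\cdot)$, with $s_j\to0$. It is *flat* if it is a multiple of Lebesgue measure on a linear subspace. We use the following known result.

**Lemma B.1** [Preiss, 1987]. *Under Assumption 3.2, for $\mu$-almost every $q$, the index $\ell(q)$ is an integer and every tangent measure at $q$ is flat of dimension $\ell(q)$.*

We recall how this follows from the usual formulations. Regular variation gives $\nu(B(0,s))=cs^\ell$ for every tangent measure $\nu$. At almost every $q$, the set of tangent measures is stable under recentering at a point of the support and under taking tangent measures [Mattila, 1995, Th. 14.16]. Thus $\nu(B(y,s))=c(y)s^\ell$ for $y\in\operatorname{supp}\nu$, and letting $s\to\infty$ shows that $c(y)=c$. That is, $\nu$ is $\ell$-uniform. By Marstrand's theorem, $\ell$ is then an integer and some tangent measure is flat [De Lellis, 2008, Chap. 3]. Finally, Preiss proved that if all tangent measures are $\ell$-uniform and one is flat, then all are flat (see also Tolsa and Toro [2014, Sect. 6]).

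For positive rationals $\alpha,\delta$ and an integer $j$, let
$$E(\alpha,\delta,j)=\{y:\ \delta(y)\ge\delta,\ p_n(y)\ge\alpha\text{ for all }n\ge j\}.$$
Call $q$ *good* if regular variation and Lemma B.1 hold at $q$, and if $q$ is a $\mu$-density point of each of the sets $E(\alpha,\delta,j)$ and $\{p=0\}$ that contains it. Almost every point is good, by the Besicovitch density theorem.

Fix a good $q$ and write $\ell=\ell(q)$. Regular variation gives $r_n(q)\to0$ and $F_q(r_n(q))/\xi_n\to1$. Rescale space by $y\mapsto(y-q)/r_n(q)$, and let $\mu_n$ be the image of $\mu/\xi_n$.

We have $\mu_n(B(0,K))\to K^\ell$ for every $K$. Every subsequence therefore has a further subsequence along which $\mu_n$ converges weakly. By Lemma B.1, the limit is Lebesgue measure on an $\ell$-dimensional subspace $H$, normalized to give the unit ball mass 1. The rescaled radius function $\tilde r_n$ is 1-Lipschitz and tends to 1 at every point of $H$.

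### B.2 Averaging over windows

Fix $K>1$. Let $\bar b_n(q)$ be the $\mu$-average of $b_n$ over $B(q,Kr_n(q))$. Then $\int\bar b_n\,d\mu=\int b_n\phi_n\,d\mu$, where
$$\phi_n(y)=\int\frac{1\{\|y-q\|\le Kr_n(q)\}}{F_q(Kr_n(q))}\,d\mu(q).$$

Rescale around a good point $y$, along a subsequence as above. Near the open ball of radius $K$ in $H$, the indicator tends to 1 and the rescaled denominator tends to $K^\ell$. This ball has limit mass $K^\ell$. Hence $\liminf_n\phi_n(y)\ge1$.

It follows that $\int(1-\phi_n)_+\,d\mu\to0$. Fatou's lemma then gives
$$\limsup_n\int b_n\,d\mu\le\int\limsup_n\bar b_n\,d\mu . \tag{9}$$

At a good point with $p(q)=0$, density gives $\bar b_n(q)\to0$. At a good point with $p(q)>0$, we show below that
$$\limsup_n\bar b_n(q)\le u+\ell(q)\delta(q)/K. \tag{10}$$
Since $\bar b_n\le1$, letting $K\to\infty$ in (9) concludes the proof by dominated convergence.

### B.3 The bound in one window

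We may assume $K>\delta(q)$, since (10) is trivial otherwise. Choose positive rationals $\alpha<p(q)$ and $\delta<\delta(q)$, and choose $j$ with $q\in E:=E(\alpha,\delta,j)$. We work in rescaled coordinates, along a subsequence as in B.1. Let $\Omega=H\cap B(0,K)$, and let $|\cdot|$ denote volume in $H$.

*Flattening the queries.* There are Borel maps $t_n:\Omega\to B(0,K)$ that send the uniform law to the normalized restriction of $\mu_n$, with $t_n(y)-y\to0$ in measure. Indeed, weak convergence provides couplings of these two laws with vanishing mean distance. Cut $\Omega$ into cells of vanishing diameter. On each cell, realize the conditional law of the partner point as an image of the uniform law, which has no atoms.

Fix a small $\varepsilon>0$ and define
$$G_n=\{y\in\Omega:\ \|t_n(y)-y\|\le\varepsilon,\ |\tilde r_n(t_n(y))-1|\le\varepsilon,\ t_n(y)\in E\},$$
$$A_n'=\{y\in G_n:\ t_n(y)\in A_n\}.$$
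By B.1 and the density property, $|\Omega\setminus G_n|\to0$.

Put $\delta'=\delta(1-\varepsilon)-3\varepsilon>0$ and $\Omega'=H\cap B(0,K-\delta)$. Let
$$Z_n=\{y\in\Omega':\ |A'_n\cap B(y,\delta'+\varepsilon)|=0\}.$$
Suppose that $y\in G_n\cap\Omega'$ and that the event defining $b_n(t_n(y))$ occurs. Then $A_n$ is $\mu_n$-null in $B(t_n(y),\delta(1-\varepsilon))$. The map $t_n$ sends $G_n\cap B(y,\delta'+\varepsilon)$ into this ball, so $y\in Z_n$. Consequently,
$$\bar b_n(q)\le\frac{\mathbb E|Z_n|}{|\Omega|}+\frac{\ell\delta}K+o(1). \tag{11}$$

*Flattening the dataset.* The set $A_n'$ depends only on the items in $B(0,K+2)$. Each item falls in this ball with probability $O(\xi_n)$. By the Poisson approximation of the binomial law, these items are within total variation $O(\xi_n)$ of a Poisson dataset. We replace them by that dataset. This changes (11) by $o(1)$, and
$$p_n'(y):=\mathbb P(y\in A_n')\ge\alpha-o(1)\quad\text{uniformly on }G_n.$$

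Embed $H\cap B(0,K+2)$ isometrically in a large flat torus. Place each item at the orthogonal projection of its feature vector on $H$, and keep its true location as part of its content. The event $y\in A_n'$ then has range $r:=1+2\varepsilon$.

*Applying the operator.* Take $W$ from Lemma 4.3, with gauge $s^\ell$ and radii $r$ and $r+\delta'$. We compute norms with respect to volume. Let $f=1_{A'_n}/p_n'$ on $G_n$, and $f=0$ elsewhere. Then $\mathbb Ef=1_{G_n}$.

By property 3, $Wf=0$ a.e. on $Z_n$. By properties 1 and 3, $W1_\Omega=N$ a.e. on $\Omega'$. The triangle inequality and Lemma 4.2 give
$$N\sqrt{\mathbb E|Z_n|}\le\sqrt{\mathbb E\|W(f-1_{G_n})\|^2}+\|W(1_{G_n}-1_\Omega)\|\le\sqrt{|\Omega|/\alpha}+o(1).$$
Here $N^2\ge\frac14(1+\delta'/r)^\ell$. Substituting in (11) and letting $\varepsilon\to0$,
$$\limsup_n\bar b_n(q)\le\frac4{\alpha(1+\delta)^\ell}+\frac{\ell\delta}K .$$
The bound does not depend on the subsequence. Letting $\alpha\uparrow p(q)$ and $\delta\uparrow\delta(q)$ yields (10). ∎

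## C Proof of Corollary 4.6

Write $k=k_n$, $m=2k+8\log(2/\alpha)$ and $\xi_n=m/n$. Replace $A_n$ by the smaller set $\{q\in A_n:d_k(q)\le r_n(q)\}$. This outcome has range $r_n$, and the replacement can only increase $\rho_n$.

The number of items in $B(q,r_n(q))$ is binomial with mean at least $m$. By the Chernoff bound, it is below $k$ with probability at most $e^{-m/8}\le\alpha/2$. Where $p\ge\alpha$, the new outcome therefore has lower limiting probability at least $\alpha/2$.

Apply Proposition 4.5 with $u=\varepsilon/2$. On $\{p(Q)\ge\alpha\}$, outside an event of probability $\varepsilon/2+o(1)$,
$$1+\rho_n/r_n\le\big(16/(\varepsilon\alpha)\big)^{1/\ell}.$$

Next let $\lambda=(\varepsilon k/(2m))^{1/\ell(q)}$. For fixed $q$, it stays in a compact subset of $(0,1)$, where the convergence in Assumption 3.2 is uniform by monotonicity. Markov's inequality gives, for almost every $q$,
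$$\mathbb P(d_k(q)\le\lambda r_n(q))\le nF_q(\lambda r_n(q))/k\to\varepsilon/2 .$$
Outside both exceptional events,
$$1+\frac{\rho_n}{d_k}\le\frac1\lambda\Big(1+\frac{\rho_n}{r_n}\Big)\le\Big(\frac{32m}{\varepsilon^2\alpha k}\Big)^{1/\ell}=\Big(\frac{K_n}{k}\Big)^{1/\ell}. \qquad ∎$$

## D Proof of Proposition 5.1

### D.1 Gaussian transport

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. The following algorithm is due to Beigi et al. [2025]. We include a proof of the form we need.

**Lemma D.1.** *Given $X\sim\gamma$ and a membership oracle for a set $S$ with $\gamma(S)>0$, one can produce $X^*\sim\gamma(\cdot\mid S)$ with $O(d^3/\gamma(S))$ calls in expectation and*
$$\big(\mathbb E\|X^*-X\|^2\big)^{1/2}\le\sqrt{2\log(1/\gamma(S))}+1 .$$

*Proof.* Choose the coordinates in order. Given $X^*_{<i}$, draw $m$ samples from the conditional law of the $i$-th coordinate under $\gamma(\cdot\mid S)$. Each sample is obtained by completing $X^*_{<i}$ with fresh Gaussians until the point lies in $S$. Let $j$ be the rank of $X_i$ among itself and $m-1$ fresh standard normals. Set $X_i^*$ to the $j$-th smallest sample.

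The rank $j$ is uniform and independent of the samples and of $X^*_{<i}$. Hence $X^*$ has the required law. Step $i$ uses $m\,\mathbb E[1/\gamma(S\mid X^*_{<i})]\le m/\gamma(S)$ calls on average.

Write the samples as $\psi(G_1),\dots,\psi(G_m)$, where the $G$'s are standard normals and $\psi$ is the monotone transport map. Then
$$X_i^*-X_i=\big(\psi(G_{(j)})-G_{(j)}\big)+\big(G_{(j)}-X_i\big).$$
By the inequality of Talagrand [1996], the mean square of the first term is at most twice the mean relative entropy of the conditional law. By the chain rule, these bounds sum over $i$ to $2\log(1/\gamma(S))$.

The mean square of the second term is the expected squared Wasserstein distance between two independent empirical Gaussian laws of size $m$. It is $O(m^{-1/2})$ [Fournier and Guillin, 2015, Th. 1]. A suitable $m=O(d^2)$ makes its sum over $i$ at most 1. ∎

### D.2 The attack

Put $\sigma^2=2\Lambda/\log(1/\xi)\le1$ and $\theta=\sqrt{1-\sigma^2}$. Extend sets and functions from the sphere to $\mathbb R^d$ along rays.

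The attacker multiplies $Q$ by an independent $\chi_d$ variable, which gives $X\sim\gamma$. He draws $Y=\theta X+\sigma X'$ with an independent $X'\sim\gamma$. Given $(\mathcal D,Y)$, the law of $X$ is $\gamma_Y:=\mathcal N(\theta Y,\sigma^2I)$. He applies Lemma D.1 to $(X-\theta Y)/\sigma$ and obtains $X^*\sim\gamma_Y(\cdot\mid A)$. He returns $Q^*=X^*/\|X^*\|$. The attack fails if $g:=\gamma_Y(A)$ is zero.

### D.3 Analysis

Let $V\varphi(y)=\int\varphi\,d\gamma_y$ be the Ornstein–Uhlenbeck operator. As in Kahn et al. [1988], we apply hypercontractivity to functions with small support. If $\varphi$ vanishes outside a set of measure at most $\xi$, the inequality of Nelson [1973] and Hölder's inequality give
$$\|V\varphi\|_2^2\le\|\varphi\|_{1+\theta^2}^2\le\xi^{\sigma^2/2}\|\varphi\|_2^2=e^{-\Lambda}\|\varphi\|_2^2 .$$
Let $D=\{p\ge\alpha\}$ and $f=1_{D\cap A}/p$. Lemma 4.2 yields
$$\mathbb E\big(Vf(Y)-V1_D(Y)\big)^2\le e^{-\Lambda}/\alpha=\varepsilon^3/4 . \tag{12}$$

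*Part 1.* Since $V1_D(Y)=\mathbb P(Q\in D\mid Y)$, we have $\mathbb P(Q\in D,\ V1_D(Y)<\varepsilon)\le\varepsilon$. By (12), the event $|Vf(Y)-V1_D(Y)|>\varepsilon/2$ has probability at most $\varepsilon$. Also $g\ge\alpha Vf(Y)$. Hence $\mathcal G:=\{g\ge\alpha\varepsilon/2\}$ satisfies $\mathbb P(\mathcal G^c,\ Q\in D)\le2\varepsilon$.

The event $\mathcal G$ is determined by $(\mathcal D,Y)$, and $\log(1/g)\le\Lambda$ on it. Lemma D.1 therefore gives the bound on the number of calls, and
$$\mathbb E\big[\|X^*-X\|^2\,1_{\mathcal G}\big]\le\sigma^2(\sqrt{2\Lambda}+1)^2 .$$
We have $\|Q^*-Q\|\le2\|X^*-X\|/\|X\|$ and $\mathbb E\|X\|^{-2}=1/(d-2)$. By the Cauchy–Schwarz inequality and $\Lambda\ge\log4$,
$$\mathbb E\big[\|Q^*-Q\|\,1_{\mathcal G}\big]\le\frac{2\sigma(\sqrt{2\Lambda}+1)}{\sqrt{d-2}}\le\frac{7\Lambda}{\sqrt{(d-2)\log(1/\xi)}} .$$

*Part 2.* Suppose that $p\equiv\alpha$. Conditioning on $Q\in A$ multiplies the law of $(\mathcal D,Y)$ by the density $g/\alpha=Vf(Y)$. Given $(\mathcal D,Y)$, it turns the law of $X$ into $\gamma_Y(\cdot\mid A)$, which is the conditional law of $X^*$. The total variation distance is thus at most $\frac12\mathbb E|Vf(Y)-1|$. By (12), this is at most $\varepsilon$. ∎
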